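# Inductive Bias of Zero-Padded Linear Convolutional Networks: When Is One Channel Enough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-layer linear convolutional network with one-dimensional, single-channel inputs and circular padding, the least weight norm needed to realize a predictor does not depend on the number of channels. We determine what happens under zero padding. Let $D$ be the input length, $K$ the kernel size, and $p$ the number of zeros added at each end. Two channels are always as good as infinitely many, while the worst-case penalty for using one channel has three regimes. (a) If $p\ge K-1$, there is no penalty. (b) If $(K-1)/2\le p<K-1$, which includes "same" padding, there is a penalty, but it is at most an absolute constant. (c) If the layer shortens its input, even by one entry, the penalty is $\sqrt D$ up to factors polynomial in $K$, apart from a parity case in which it can be infinite. We also answer a question of Baranov, Bessonov and Kapustin on norm-controlled factorization of polynomials.

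## 1 Introduction

Weight decay controls the Euclidean norm of a network's parameters, and in homogeneous models gradient descent does so implicitly (Lyu and Li, 2020). The effect on the learned function is described by the *induced regularizer*: the smallest squared weight norm with which the architecture realizes that function.

Jagadeesan, Razenshteyn and Gunasekar (2022) proved that for two-layer linear convolutional networks on one-dimensional, single-channel inputs, this regularizer is independent of the number of output channels. Their convolutions are circular. They anticipated similar behavior under zero padding, up to edge effects, and gave experimental support. The expectation is natural, since padding touches only a few entries of a long signal.

We ask: *How much padding does a single channel need in order to compete with a wide layer?*

### 1.1 Our contribution

Let $\Gamma$ be the largest ratio, over all predictors, between the regularizer of the one-channel network and that of the infinitely wide network.

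**Theorem 1 (Informal).** *Full padding gives $\Gamma=1$. Less padding gives $1<\Gamma=O(1)$, uniformly in $K$ and $D$, as long as the feature map is at least as long as the input. If it is any shorter, $\Gamma$ grows like $\sqrt D$. A second channel always removes the penalty.*

Thus "same" padding lies exactly at a transition. Below it, the influence of the edges increases with the length of the signal.

**Proof technique.** For the constant bound, we majorize the spectrum of a filter bank by a positive function that also dominates its own harmonic conjugate. A commutator estimate shows that such a filter keeps a fixed fraction of its output energy inside the input window. For the lower bound, we show that a shortening layer cannot keep all the zeros of its filter away from the unit circle. For the matching upper bound, we choose the zeros of the filter among those of the predictor by determinantal sampling.

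**Application to polynomial factorization.** Baranov, Bessonov and Kapustin (2011, §1.3) asked whether every polynomial $P$ of degree at most $2n$ factors as $uv$, with both degrees at most $n$ and $\|u\|_{L^2}\|v\|_{L^2}=O(\|P\|_{L^1})$. We show that the answer is no: the optimal loss lies between $n^{1/4}$ and $n^2$, up to constants (Theorem 11). We know of no earlier answer.

### 1.2 Related work

Gunasekar et al. (2018) computed the induced regularizer for full-length circular kernels, and Dai, Karzand and Srebro (2021) studied shorter ones. The channel independence of Jagadeesan et al. rests on a form of the Fejér–Riesz theorem. Pilanci and Ergen (2020) gave a convex formulation for general patches at sufficiently large width, which does not address a single channel. Kohn et al. (2022) characterized the functions that unpadded one-channel networks can express. Our question concerns the cost of expressing them.

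An arbitrary factorization of a polynomial can lose an exponential factor in norm (Mahler, 1960; Boyd, 1994). We instead seek the best factorization with prescribed degrees. Yulmukhametov (1999) solved a related problem of splitting the zeros of an entire function. The closest result is due to Volberg (2004), who obtained constant loss using a sum of four products. We credit borrowed techniques where they are used.

### 1.3 Notation

We identify a vector $a$ with the polynomial $a(z)=\sum_t a[t]z^t$. Indices start at zero, and entries out of range are zero. We write $\hat a(\theta)=a(e^{i\theta})$ and use normalized measure on the circle, so $\|\cdot\|$ denotes both the Euclidean and the $L^2$ norm. The norm of the entries indexed by $I$ is $\|a\|_I$. The letters $c,c_1$ denote absolute constants, and $\lesssim$ hides an absolute constant.

### 1.4 Zero-padded linear convolutional network

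Fix integers $D\ge K\ge2$ and $p\ge0$. Put $k=K-1$ and $m=D-1+2p-k$. A filter $u\in\mathbb R^K$ acts on $x\in\mathbb R^D$ by
$$(A_ux)[t]=\sum_{j=0}^k u[j]\,x[t+j-p],\qquad 0\le t\le m.$$
A network with $C$ channels has filters $U=(u_1,\dots,u_C)$ and second-layer weights $V=(v_1,\dots,v_C)$, where $v_i\in\mathbb R^{m+1}$. It computes $\sum_i\langle v_i,A_{u_i}x\rangle=\langle w,x\rangle$, with
$$w[d]=P[d+p]\quad(0\le d<D),\qquad P=\sum_i u_iv_i. \tag{1}$$
So the predictor is a sum of $C$ polynomial products, with $p$ coefficients discarded at each end.

## 2 Induced regularizer under zero padding

Define
$$\mathcal R_C(w)=\min\big(\|U\|^2+\|V\|^2\big)=\min 2\|U\|\,\|V\|,$$
where the minima range over $C$-channel networks realizing $w$ and equal $\infty$ if there are none. Put
$$\mathcal R_\infty=\inf_C\mathcal R_C,\qquad \Gamma(K,D,p)=\sup_{w\ne0}\frac{\mathcal R_1(w)}{\mathcal R_\infty(w)}.$$
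Concatenating channels shows that $\mathcal R_\infty$ is subadditive. Each basis vector $e_d$ is realized by two monomials, and $\|A_u\|\le\sqrt K\|u\|$. Hence $\mathcal R_\infty$ is a norm, and
$$2\|w\|/\sqrt K\le\mathcal R_\infty(w)\le2\|w\|_{\ell^1}. \tag{2}$$

The next lemma is an application of matrix spectral factorization (Rosenblum, 1968). Appendix A.1 gives a direct proof.

**Lemma 2.** *For every $p$, $\mathcal R_2=\mathcal R_\infty$. If $p\ge K-1$, then $\mathcal R_1=\mathcal R_\infty$.*

All dependence on width therefore occurs between one channel and two. Our main result measures it.

**Theorem 3.** *There is an absolute constant $c$ such that the following hold.*

*(a) If $p\ge K-1$, then $\Gamma=1$.*

*(b) If $(K-1)/2\le p<K-1$, then $\Gamma\le\min\{c,\sqrt K\}$. If also $D\ge4K$, then $\Gamma>1$.*

*(c) If $p<(K-1)/2$, then $\Gamma\ge\sqrt D/(75K^{5/2})$. If also $K$ is odd or $p\ge1$, then $\Gamma\le K^c\sqrt D$.*

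A parity condition in (c) is necessary. If $p=0$, $K$ is even and $D$ is odd, then $1+z^{D-1}$ has no real factor of degree $k$, so $\Gamma=\infty$. This is the obstruction in Kohn et al. (2022).

Part (a) is contained in Lemma 2. Sections 3 and 4 treat parts (b) and (c).

## 3 Layers that do not shorten the input

Under circular padding, a filter bank can be replaced by any filter with the same power spectrum. Under zero padding, part of the output is cut off at both ends, and the amount lost depends on the phase of the filter. The following lemma controls both ends at once.

**Lemma 4.** *Let $K\ge100$ and $2p\ge K-1$. For every filter bank $U$ there is $u\in\mathbb R^K$ with $\|u\|\lesssim\|U\|$ such that*
$$\|A_ux\|^2\ge\sum_i\|A_{u_i}x\|^2\qquad\text{for all }x\in\mathbb R^D.$$

The proof is in Appendix B.

*Proof of the upper bounds in Theorem 3(b).* For $u=z^{\lfloor k/2\rfloor}$, the map $A_u$ is an isometry. So $\mathcal R_1(w)\le2\|w\|$, and (2) gives $\Gamma\le\sqrt K$. It remains to consider $K\ge100$.

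Let $(U,V)$ realize $w$, and take $u$ from Lemma 4. Then $|\langle w,x\rangle|\le\|V\|\,\|A_ux\|$ for all $x$. Hence $A_ux\mapsto\langle w,x\rangle$ is a well-defined functional, represented by some $v$ with $\|v\|\le\|V\|$. The pair $(u,v)$ realizes $w$, and $\|u\|\|v\|\lesssim\|U\|\|V\|$. ∎

Exact channel independence nevertheless fails (Appendix A.2).

**Proposition 5.** *If $(K-1)/2\le p<K-1$ and $D\ge4K$, then $\Gamma>1$.*

## 4 Layers that shorten the input

### 4.1 Lower bound

A predictor that reads just three coordinates is already expensive.

**Proposition 6.** *Let $2p<K-1$, $D\ge3$, and $w=e_0+e_{\lfloor(D-1)/2\rfloor}+e_{D-1}$. Every one-channel realization of $w$ satisfies $\|u\|^2\|v\|^2\ge D/(600K^5)$.*

By (2), $\mathcal R_\infty(w)\le6$. This gives the lower bound in Theorem 3(c), which is trivial for $D=2$.

**Proof sketch.** If the weights are small, the middle spike provides a short approximate inverse of $u$. This forces $v$ to decay between the spikes. But $u$ has at least $2p+1$ zeros, so $p+1$ of them lie on one side of the unit circle. The $p$ free coefficients at the corresponding end cannot cancel them all, which prevents the decay. The full proof is in Appendix C.

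### 4.2 Upper bound

**Theorem 7.** *Let $k\le n$ be even, with $n\ge1$. Every real polynomial $P$ of degree at most $n$ has a real factorization $P=uv$ with $\deg u\le k$, $\deg v\le n-k$, and*
$$\|u\|\,\|v\|\le(k+1)^{c}\sqrt n\,\|P\|.$$

*Proof of the upper bound in Theorem 3(c).* Put $P=z^pw$ and $n=k+m\le2D$. If $K$ is odd, apply Theorem 7. If $K$ is even and $p\ge1$, then $\deg P\le n-1$, and we apply it with $(k-1,n-1)$. In both cases (1) gives $\mathcal R_1(w)\le2K^c\sqrt{2D}\|w\|$. Now use (2) and enlarge $c$. ∎

**Proof sketch of Theorem 7.** We want $|u|\approx|P|^{k/n}$, so we give each zero of $P$ to $u$ with probability about $k/n$. Independent choices fluctuate too much, and we use the following distribution instead.

**Lemma 8.** *Let $Z\subset\mathbb C$ be finite and nonempty, let $0\le r\le|Z|$, and put $\gamma=r/|Z|$. There is a random $r$-subset $A\subseteq Z$ with $\Pr[\alpha\in A]=\gamma$ and $\Pr[\alpha,\beta\in A]\le\gamma^2$ for distinct $\alpha,\beta\in Z$, such that for every polynomial $h$ of degree $d$ with no zero in $Z$,*
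$$\mathbb E\prod_{\alpha\in A}|h(\alpha)|^{\pm2}\le\Big(\frac{\max_Z|h|}{\min_Z|h|}\Big)^{2d}\prod_{\alpha\in Z}|h(\alpha)|^{\pm2\gamma}.$$

The loss does not depend on $r$ or $|Z|$, which lets us control $u$ just outside the unit circle. Moving to the circle costs a factor $\sqrt n$ for each nearby zero of $u$. We show that there is at most one such zero wherever $v$ is not negligible. The full proofs are in Appendix D.

## 5 Implications

### 5.1 Convexity and margins

**Corollary 9.** *For $D$ sufficiently large in terms of $K$, $\mathcal R_1$ is a norm if and only if $p\ge K-1$.*

*Proof.* If $\mathcal R_1$ is subadditive, splitting a network into its channels gives $\mathcal R_1\le\mathcal R_\infty$. Thus $\mathcal R_1$ is a norm exactly when $\Gamma=1$. ∎

**Corollary 10.** *For every $\gamma<\Gamma$ there is a separable dataset on which the least squared weight norm achieving unit margin is more than $\gamma$ times larger with one channel than with two.*

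*Proof.* Choose a unit vector $w$ with $\mathcal R_1(w)>\gamma\mathcal R_2(w)$, and an orthonormal basis $(b_j)$ of $w^\perp$. Take the label-signed inputs $w\pm\Lambda b_j$. As $\Lambda\to\infty$, the closed sets of predictors with margin at least one decrease to the ray $\{tw:t\ge1\}$. This ray misses the compact set $\{\mathcal R_1\le\gamma\mathcal R_2(w)\}$, so one of those closed sets misses it too. The predictor $w$ is feasible for every $\Lambda$. ∎

### 5.2 Long kernels and norm-controlled factorization

Call a factorization $P=uv$ of a polynomial of degree at most $2n$ *balanced* if $\deg u,\deg v\le n$.

**Theorem 11.** *Let $n$ be sufficiently large.*

*(a) For some nonzero $P$ of degree at most $2n$, every balanced complex factorization satisfies $\|u\|\|v\|\gtrsim n^{1/4}\|P\|_{L^1}$.*

*(b) If $n$ is even, then for some real $P$ of degree $2n$, every balanced real factorization satisfies $\|u\|\|v\|\gtrsim n^{1/2}\|P\|_{L^1}$.*

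*(c) Every complex $P$ of degree at most $2n$ has a balanced factorization with $\|u\|\|v\|\lesssim n^2\|P\|_{L^1}$.*

The proof is in Appendix E. Volberg's theorem, as stated by Baranov et al., says that every such $P$ equals $\sum_{i=1}^4u_iv_i$ with all degrees at most $n$ and $\sum_i\|u_i\|\|v_i\|\lesssim\|P\|_{L^1}$. Taking real parts gives $\mathcal R_\infty(P)\lesssim\|P\|_{L^1}$ for real $P$ when $(K,D,p)=(n+1,2n+1,0)$. Part (b) then gives $\Gamma\gtrsim\sqrt D$ for odd $K=(D+1)/2$ and $p=0$. So even a kernel covering half the input does not remove the penalty.

## 6 Discussion

Padding decides whether channel independence holds exactly, holds up to a constant, or fails by a growing factor. Our statements concern worst-case predictors and global minimizers, and we have not analyzed which minimizers gradient descent reaches. We have not optimized the constants in Theorem 3. The sharp dependence on $K$ in Theorem 3(c) and the sharp exponent in Theorem 11 remain open.

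## References

- A. Baranov, R. Bessonov, V. Kapustin. Symbols of truncated Toeplitz operators. *J. Funct. Anal.*, 2011. arXiv:1009.5123.
- F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 1998.
- D. Boyd. Sharp inequalities for the product of polynomials. *Bull. London Math. Soc.*, 1994.
- Z. Dai, M. Karzand, N. Srebro. Representation costs of linear neural networks: analysis and design. *NeurIPS*, 2021.
- S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Implicit bias of gradient descent on linear convolutional networks. *NeurIPS*, 2018.
- M. Jagadeesan, I. Razenshteyn, S. Gunasekar. Inductive bias of multi-channel linear convolutional networks with bounded weight norm. *COLT*, 2022. arXiv:2102.12238.
- S. Kislyakov. Interpolation of $H^p$-spaces: some recent developments. *Israel Math. Conf. Proc.*, 1999.
- K. Kohn, T. Merkh, G. Montúfar, M. Trager. Geometry of linear convolutional networks. *SIAM J. Appl. Algebra Geom.*, 2022.
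- R. Lyons. Determinantal probability measures. *Publ. Math. IHÉS*, 2003.
- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.
- K. Mahler. An application of Jensen's formula to polynomials. *Mathematika*, 1960.
- M. Pilanci, T. Ergen. Neural networks are convex regularizers. *ICML*, 2020.
- M. Rosenblum. Vectorial Toeplitz operators and the Fejér–Riesz theorem. *J. Math. Anal. Appl.*, 1968.
- J. L. Rubio de Francia. Factorization theory and $A_p$ weights. *Amer. J. Math.*, 1984.
- A. Volberg. Factorization of polynomials with estimates of norms. *Oper. Theory Adv. Appl.* 149, 2004.
- R. Yulmukhametov. Solution of the Ehrenpreis factorization problem. *Sb. Math.*, 1999.

## Appendix A. Exact channel independence

### A.1 Proof of Lemma 2

Let $S$ be the right shift on $\ell^2(\mathbb N;\mathbb R^C)$. Encode a network by the sequences $a_j=(u_i[j])_i$ and $b_j=(v_i[m-j])_i$, supported on $[0,k]$ and $[0,m]$. Then
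$$P[t]=\langle S^{m-t}a,b\rangle\quad(t\le m),\qquad P[t]=\langle a,S^{t-m}b\rangle\quad(t\ge m).$$

Let $M$ be the closed span of all $S^ja$ and $S^jb$. Since $M=\operatorname{span}\{a,b\}+SM$, the space $L=M\ominus SM$ has dimension $r\le2$. Since $\bigcap_jS^jM=\{0\}$, we have the Wold decomposition $M=\bigoplus_{j\ge0}S^jL$.

Fix an orthonormal basis $(f_l)$ of $L$. The map $y\mapsto(\langle y,S^jf_l\rangle)_{j,l}$ is an isometry from $M$ onto $\ell^2(\mathbb N;\mathbb R^r)$ that commutes with the shift. The images of $a$ and $b$ are still supported on $[0,k]$ and $[0,m]$, because $S^jf_l$ vanishes before index $j$. They therefore encode an $r$-channel network with the same norms and the same $P$.

If $p\ge k$, the predictor involves only the coefficients $P[t]$ with $t\le k+m-p\le m$. Repeat the construction with $M$ generated by $a$ alone, so that $r\le1$, and replace $b$ by its projection onto $M$. This preserves every $\langle S^ja,b\rangle$ and $\langle b,S^jf_l\rangle$, and does not increase $\|b\|$. ∎

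### A.2 Proof of Proposition 5

Here $k\ge2$ and $m\ge4k$. Let $x$ have ones at the three indices $d$ with $d+p\in\{k-1,\,2k-1,\,m+1\}$, and zeros elsewhere. These indices are in range because $p\le k-1$. For $0\le t\le m$,
$$(A_ux)[t]=u[k-1-t]+u[2k-1-t]+u[m+1-t].$$
The three copies of $u$ overlap only at $t=k-1$. The range of $t$ omits the entry $u[k]$ at $t=-1$ and the entry $u[0]$ at $t=m+1$. Hence
$$\|A_ux\|^2=3\|u\|^2-(u[0]-u[k])^2.$$

Every network realizing a predictor $w$ therefore satisfies $\langle w,x\rangle\le\frac{\sqrt3}2(\|U\|^2+\|V\|^2)$. Equality holds exactly when each $u_i$ lies in $E=\{u:u[0]=u[k]\}$ and $v_i=A_{u_i}x/\sqrt3$. Call such a network *aligned*. If $w$ has an aligned realization, then every realization of cost $\mathcal R_\infty(w)$ is aligned.

For an aligned network, define the autocorrelations $r_j=\sum_i\sum_lu_i[l]u_i[l+j]$. Then $r_0=\langle w,x\rangle/\sqrt3$. For $1\le j\le k$, only the third copy of $u$ contributes to $P[m+1-j]$, so $r_j=\sqrt3\,w[m+1-j-p]$. Thus $w$ determines $r\in\mathbb R^{k+1}$.

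With one channel, $r$ lies in a polynomial image of the $k$-dimensional space $E$, which has measure zero. With arbitrarily many channels, $r$ ranges over the convex cone generated by that image. This cone has interior, because the autocorrelations of
$$z,\qquad z+z^{1+j}\ \ (1\le j\le k-2),\qquad1+z^k,\qquad1+z+z^k$$
span $\mathbb R^{k+1}$. So some $w$ has an aligned realization but no aligned one-channel realization. For this $w$, $\mathcal R_1(w)>\mathcal R_\infty(w)$. ∎

## Appendix B. Proof of Lemma 4: one filter dominates a bank

Assume $U\ne0$ and put $f=(\sum_i|\hat u_i|^2)^{1/2}$. This function is even, $\|f\|=\|U\|$, and Parseval's identity gives
$$\sum_i\|A_{u_i}x\|^2\le\|f\hat x\|^2. \tag{3}$$
Let $N=\lfloor K/100\rfloor$, so that $K/200\le N\le D/100$. In this appendix, $*$ denotes convolution on the circle.

**Step 1. A smoothing kernel.** Put $r=2^{-1/N}$ and
$$\Phi(\theta)=\kappa\Big|\sum_{j=0}^{N-1}r^je^{ij\theta}\Big|^2=\kappa\,\frac{|1-\frac12e^{iN\theta}|^2}{|1-re^{i\theta}|^2},$$
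where $\kappa\ge1/N$ is chosen so that $\Phi$ has mean one. Logarithmic differentiation gives
$$|\Phi'|\le\Big(2N+\frac{2r}{1-r}\Big)\Phi\le5N\Phi.$$
Since $|1-re^{i\theta}|^2\le N^{-2}+\theta^2$, we also have $\Phi(\theta)\ge N/(4+4N^2\theta^2)$ on $[-\pi,\pi]$.

The Fejér kernels satisfy $F_L(\theta)\lesssim L/(1+L^2\theta^2)$, so $|2F_{2K}-F_K|\lesssim\Phi$. Convolution with $2F_{2K}-F_K$ fixes every $\hat u_i$. Minkowski's inequality now gives $f\lesssim\Phi*f$.

**Step 2. A majorant that dominates its conjugate.** We use the iteration of Rubio de Francia (1984), applied to the conjugate function as in Kislyakov (1999). Let $H$ be the Fourier multiplier $-i\operatorname{sgn}(j)$, an $L^2$ contraction. Set
$$f_0=f,\qquad f_{j+1}=|Hf_j|,\qquad\varphi=\sum_{j\ge0}2^{-j}f_j.$$
Then $\varphi$ is even, $\varphi\ge f$, $\|\varphi\|\le2\|U\|$, and $|H\varphi|\le2\varphi$.

Let $\omega=\Phi*\varphi$. This is a positive, even trigonometric polynomial of degree less than $N$, with
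$$f\lesssim\omega,\qquad\|\omega\|\le2\|U\|. \tag{4}$$
Since $H\omega=\Phi*H\varphi$, we have $|H\omega|\le2\omega$, $|\omega'|\le5N\omega$, and $|(H\omega)'|\le10N\omega$. Hence $\sigma=H\omega/\omega$ satisfies $|\sigma|\le2$ and $|\sigma'|\le20N$.

**Step 3. Energy inside the window.** Let $x\in\mathbb R^D$, and define $y\in\ell^2(\mathbb Z)$ by $\hat y=\omega\hat x$. We claim that
$$\|y\|_{[0,D)}\ge\tfrac14\|y\|. \tag{5}$$
Normalize $\|y\|=1$ and write $s=\|y\|_{[0,D)}$.

Let $J$ act on $\ell^2(\mathbb Z)$ by multiplying Fourier transforms by $i\sigma$. It is skew-adjoint and has norm at most $2$. The function $\omega+iH\omega$ has no negative frequencies, and $\omega-iH\omega$ has no positive ones. Therefore
$$(Jy)[t]=-y[t]\quad(t<0),\qquad(Jy)[t]=y[t]\quad(t\ge D).$$

Let $\psi$ be multiplication by $\cos(\pi t/D)$. The sequence $y$ is supported in $(-N,D+N)$. The cosine exceeds $0.99$ on $(-N,0)$ and is below $-0.99$ on $[D,D+N)$. Thus
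$$\operatorname{Re}\langle\psi y,Jy\rangle\le-0.99(1-s^2)+2s.$$

On the other hand, multiplication by $e^{\pm i\pi t/D}$ translates frequencies by $\pi/D$. So $\|\psi J-J\psi\|\le20N\pi/D\le\pi/5$. By skew-adjointness,
$$\operatorname{Re}\langle\psi y,Jy\rangle=\tfrac12\langle(\psi J-J\psi)y,y\rangle\ge-\pi/10.$$
For $s\le1/4$ the upper bound is below $-0.42$, a contradiction. This proves (5).

**Step 4. The filter.** Let $u$ consist of the real, symmetric Fourier coefficients of $\omega$, centered at tap $j_0=\lfloor k/2\rfloor$. Then $(A_ux)[t]=y[t+j_0-p]$. Since $p\ge\lceil k/2\rceil$, these indices cover $[0,D)$ as $t$ ranges over $[0,m]$. By (5) and (4),
$$\|A_ux\|\ge\tfrac14\|\omega\hat x\|\gtrsim\|f\hat x\|,\qquad\|u\|\le2\|U\|.$$
Rescale $u$ by an absolute constant and apply (3). ∎

## Appendix C. Proof of Proposition 6: three spikes

Put $P=uv$ and $L=\|u\|\|v\|$. Since $P$ has a coefficient equal to one, $L\ge1$. Suppose, for a contradiction, that $D>600K^5L^2$.

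Counting $k-\deg u$ zeros at infinity, $u$ has $k\ge2p+1$ zeros. After reversing $u$, $v$ and $w$ if necessary, at least $p+1$ of them lie in the closed unit disc. Let $s$ be the position of the middle spike. Both $s$ and $D-1-s$ are at least $D/2-1$. Define
$$t_0=p+s,\qquad T=K\lceil16K^2L^2\rceil\le17K^3L^2,\qquad B=\lfloor s/(4K)\rfloor\ge4KT.$$

**Step 1. An approximate inverse.** Split each of $[t_0-T,t_0)$ and $(t_0,t_0+T]$ into blocks of $K$ indices. In each, choose a block on which $v$ has norm at most $\sqrt{K/T}\,\|v\|$. Let $\tilde v$ be the restriction of $v$ to the smallest interval $[a,b)$ containing the two chosen blocks.

For $a+k\le t<b$ we have $(u\tilde v)[t]=P[t]$, which is one at $t_0$ and zero otherwise. There are at most $2k$ other nonzero coefficients. Each involves only one chosen block, so it has modulus at most $L\sqrt{K/T}\le1/(4K)$. Therefore
$$u\tilde v=z^{t_0}(1-r),\qquad\|r\|_{\ell^1}\le\tfrac12,$$
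where $r$ is a Laurent polynomial with exponents in $[-2T,2T]$.

**Step 2. Decay between the spikes.** Multiplying by $v$ gives $(1-r)v=P\cdot z^{-t_0}\tilde v$. The last factor has exponents in $[-T,T]$, and the coefficients of $P$ vanish on $(p,p+s)$. So $v[t]=(rv)[t]$ for $p+T<t<p+s-T$.

For $I_j=(p+2jT,\ p+s-2jT)$, Young's inequality gives $\|v\|_{I_j}\le\frac12\|v\|_{I_{j-1}}$. Since $[B-k,s/2]\subseteq I_K$,
$$\|v\|_{[B-k,s/2]}\le2^{-K}\|v\|. \tag{6}$$

**Step 3. The edge prevents decay.** This step is in the spirit of Turán's power-sum method. Write $u=fg$, where $f=\prod_{l=0}^p(z-\alpha_l)$ and all $|\alpha_l|\le1$. The standard inequalities for the Mahler measure $\mathsf M$ give
$$\|g\|_{\ell^1}\le2^{k-p-1}\mathsf M(g)=2^{k-p-1}\mathsf M(u)\le2^{k-p-1}\|u\|.$$

Put $y=gv-z^{-1}$. Then $fy=P-z^{-1}f$. Since $f$ is monic and $P[p]=1$, the coefficients of $fy$ vanish on $[p,p+s)$.

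For $B<j\le2B$, the polynomial $f_j=\prod_l(z^j-\alpha_l^j)$ equals $f$ times a polynomial of degree $(j-1)(p+1)$. As $j(p+1)\le s/2$, the coefficient of $f_jy$ at index $j(p+1)-1$ is therefore zero. Expanding this coefficient and using $y[-1]=-1$ gives
$$1\le\sum_{l=1}^{p+1}\binom{p+1}{l}\,\big|y[lj-1]\big|.$$
All these indices lie in $[B,s/2]$. Take the $\ell^2$ norm over the $B$ values of $j$, and use (6):
$$\sqrt B\le2^{p+1}\|y\|_{[B,s/2]}\le2^k\|u\|\,\|v\|_{[B-k,s/2]}<L.$$
This contradicts $B\ge T\ge L^2$. ∎

## Appendix D. Proof of Theorem 7: factorization with prescribed degrees

### D.1 Proof of Lemma 8

The cases $r=0$ and $r=|Z|$ are immediate. Otherwise, let $\Delta(A)$ be the Vandermonde determinant of $A$. For $\lambda\in\mathbb R^Z$, put
$$\Psi(\lambda)=\log\sum_{|A|=r}|\Delta(A)|^2\exp\sum_{\alpha\in A}\lambda_\alpha.$$
By Cauchy–Binet, the normalized summands form the determinantal measure whose kernel is the orthogonal projection $\Pi_\lambda$ of $\mathbb C^Z$ onto $\{e^{\lambda/2}f:\deg f<r\}$. Its inclusion probabilities are the principal minors of $\Pi_\lambda$ (Lyons, 2003). In particular, pairs are negatively correlated, and $\nabla\Psi(\lambda)=\operatorname{diag}\Pi_\lambda$.

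We equalize the marginals by the scaling argument of Barthe (1998). The convex function $\Psi(\lambda)-\gamma\sum_\alpha\lambda_\alpha$ is invariant under adding constants to $\lambda$. It is coercive modulo constants, because every $\Delta(A)$ is nonzero. At a minimizer $\lambda$, all diagonal entries of $\Pi_\lambda$ equal $\gamma$. Sample $A$ using this $\lambda$.

Let $\ell=\pm2\log|h|$, viewed also as a diagonal matrix. By convexity,
$$\log\mathbb E\prod_{\alpha\in A}|h(\alpha)|^{\pm2}=\Psi(\lambda+\ell)-\Psi(\lambda)\le\operatorname{tr}(\Pi_{\lambda+\ell}\,\ell).$$
Let $\Pi'$ be the projection onto $\{e^{\lambda/2}h^{\pm1}f:\deg f<r\}$. It is conjugate to $\Pi_{\lambda+\ell}$ by a diagonal unitary, so it has the same diagonal.

The ranges of $\Pi'$ and $\Pi_\lambda$ both have dimension $r$, and they intersect in dimension at least $r-d$. Indeed, for $\deg f<r-d$, both contain $e^{\lambda/2}hf$ when the sign is $+$, and both contain $e^{\lambda/2}f$ when it is $-$. So $\Pi'-\Pi_\lambda$ is a difference of two orthogonal projections of equal rank at most $d$. It follows that
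$$\operatorname{tr}(\Pi'\ell)\le\gamma\sum_\alpha\ell_\alpha+d(\max\ell-\min\ell).$$
Exponentiating completes the proof. ∎

### D.2 Reductions

The case $k=0$ is trivial, so let $k\ge2$ and $K=k+1$. On the unit circle, $|z-\alpha|=|\alpha|\,|z-1/\bar\alpha|$. Reflecting zeros into the disc therefore preserves the possible values of $\|u\|\|v\|/\|P\|$. It also suffices to treat a dense set of $P$, since we can normalize $\|u\|=1$ and pass to a convergent subsequence. We may thus assume that $P$ is monic with $n$ distinct zeros in the closed unit disc.

We will need the estimate
$$\sum_{P(\alpha)=0}\Big\|\frac P{z-\alpha}\Big\|^2\le4n^2\|P\|^2. \tag{7}$$
For $|z|=1$ with $P(z)\neq0$, the numbers $\zeta_\alpha=z/(z-\alpha)$ have positive real part. Hence
$$\sum|\zeta_\alpha|^2=2\sum(\operatorname{Re}\zeta_\alpha)^2-\operatorname{Re}\sum\zeta_\alpha^2\le2\Big|\sum\zeta_\alpha\Big|^2+\Big|\sum\zeta_\alpha^2\Big|\le3\Big|\frac{P'}P\Big|^2+\Big|\frac{P''}P\Big|.$$
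Multiply by $|P|^2$ and integrate. The bounds $\|P'\|\le n\|P\|$ and $\|P''\|\le n^2\|P\|$ give (7).

### D.3 Constructing the factors

Put $\tau=k/n$, $\varepsilon=10^{-4}K^{-3}$ and $\rho=1+\varepsilon$.

**Step 1. Sampling.** Suppose $P$ has $n_1$ real zeros and $n_2$ zeros in the open upper half-plane. Let $r_2=\lfloor\tau n_2\rfloor$ if $n>1/\varepsilon$ and $n_1\ge n/2$, and let $r_2=\lceil\tau n_2\rceil$ otherwise. Put $r_1=k-2r_2$. Since $k$ is even, $0\le r_i\le n_i$. Also $|r_1-\tau n_1|\le2$.

Apply Lemma 8 independently to the two sets, with sizes $r_1$ and $r_2$, omitting an empty set. Let $u$ be the real monic polynomial of degree $k$ whose zeros are the sampled points and the conjugates of the nonreal ones. Put $v=P/u$. If $n>1/\varepsilon$, each zero of $P$ is a zero of $u$ with probability at most $\tau+4/n\le3\tau$.

**Step 2. Control on the circle of radius $\rho$.** For $|\xi|=\rho$, let $Y(\xi)=|u(\xi)|/|P(\xi)|^\tau$. Every zero satisfies $\varepsilon\le|\xi-\alpha|\le3$. Use Lemma 8 with $h(\alpha)=\xi-\alpha$ on the real zeros and $h(\alpha)=(\xi-\alpha)(\bar\xi-\alpha)$ on the others. The two losses are at most $(3/\varepsilon)^2$ and $(3/\varepsilon)^8$. Replacing both marginals by $\tau$ costs at most $(3/\varepsilon)^4$, since $r_1+2r_2=\tau n$ and $|r_1-\tau n_1|\le2$. Hence
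$$\mathbb E\,Y(\xi)^{\pm2}\le(3/\varepsilon)^{14}.$$

The function $\log Y$ is $(4k/\varepsilon)$-Lipschitz in the angle. So the maximum of $Y^{\pm2}$ is at most $O(k/\varepsilon)$ times its mean over the circle. By Markov's inequality, with probability at least $0.9$,
$$K^{-c_1}\le Y(\xi)\le K^{c_1}\qquad\text{for all }|\xi|=\rho. \tag{8}$$

For a polynomial $g$, we have $\|g\|\le\|g(\rho\,\cdot)\|\le\rho^{\deg g}\|g\|$. With Hölder's inequality, (8) therefore gives
$$\|u\|\le eK^{c_1}\|P\|^\tau,\qquad\|v\|\le\rho^nK^{c_1}\|P\|^{1-\tau}. \tag{9}$$
This proves the theorem if $n\le1/\varepsilon$. From now on let $n>1/\varepsilon$, and put $\delta=k\varepsilon$ and $N=25n\delta$.

**Step 3. Crowded points are negligible.** Call a point $z$ of the unit circle *crowded* if at least $N$ zeros of $P$ lie within $5\delta$ of it. At least $N-k$ of these are zeros of $v$. Jensen's formula on the disc of radius $10\delta$ about $z$ gives
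$$|v(z)|\le2^{k-N}(1+10\delta)^n\sqrt n\,\|v\|\le\tfrac12\|v\|.$$
The last inequality uses $n\delta>k\ge2$ and $\log n\le n\varepsilon\log(1/\varepsilon)\le7n\delta$. Thus the uncrowded points carry at least three quarters of $\|v\|^2$.

**Step 4. Zeros rarely collide.** We bound the probability that some uncrowded $z$ has two zeros $\alpha,\beta$ of $u$ within distance $\delta$.

- Suppose $\beta\ne\bar\alpha$. Each eligible $\alpha$ has fewer than $N$ zeros of $P$ within $2\delta$, so there are at most $nN$ eligible pairs. Each is selected with probability at most $9\tau^2$.
- Suppose $\beta=\bar\alpha$. Then $|\operatorname{Im}z|\le\delta$, so $z$ lies within $2\delta$ of $1$ or $-1$, and $\alpha$ lies within $3\delta$ of the same point. As $z$ is uncrowded, that disc of radius $3\delta$ contains fewer than $N$ zeros. There are thus at most $2N$ eligible $\alpha$, each selected with probability at most $3\tau$.

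The collision probability is at most $225k^2\delta+150k\delta\le0.03$. By (7) and Markov's inequality, with probability at least $0.9$ we also have
$$\sum_{u(\alpha)=0}\|P/(z-\alpha)\|^2\le120\,kn\|P\|^2. \tag{10}$$
Fix an outcome that satisfies (8) and (10) and has no collision.

**Step 5. Returning to the unit circle.** For $|z|=1$, define
$$G(z)=\max_{u(\alpha)=0}|\rho z-\alpha|\,\Big|\frac{P(z)}{z-\alpha}\Big|.$$
Every zero satisfies $|z-\alpha|\le|\rho z-\alpha|$, so $|P(z)|\le G(z)\le|P(\rho z)|$. By (10), $\|G\|\lesssim\sqrt{kn}\,\|P\|$.

If $z$ is uncrowded, all but at most one zero $\beta$ of $u$ satisfy $|z-\beta|>\delta$, and hence $|\rho z-\beta|\le(1+1/k)|z-\beta|$. With (8), this gives
$$|v(z)|\le\frac{e\,G(z)}{|u(\rho z)|}\le\frac{eK^{c_1}G(z)}{|P(\rho z)|^\tau}\le eK^{c_1}G(z)^{1-\tau}.$$
Step 3 and Hölder's inequality now yield $\|v\|\lesssim K^{c_1}\sqrt{kn}\,\|P\|^{1-\tau}$. Multiply by the bound on $\|u\|$ in (9). Since $K\ge3$, the constants can be absorbed into a power of $K$. ∎

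## Appendix E. Proof of Theorem 11: balanced factorizations

**Lower bounds.** Put $M=n-1$. For (a), take $s=1$ and $g=z-1$. For (b), take $s=2$ and $g=(z-1)^2+1/M$, which is irreducible over $\mathbb R$. Choose $\eta>0$ so that
$$\Big(\frac{1+\eta}{1-\eta}\Big)^M=M^{s/2}.$$
For large $n$ we have $\eta<1/2$. Define
$$Q=z^2+2\eta z+1,\qquad P=gQ^M,\qquad I=(2-2\eta)^M/\sqrt M.$$

On the circle, $|\hat Q(\theta)|=2|\cos\theta+\eta|$. Let $|\theta|\le\pi$. Where $\cos\theta+\eta\ge0$, we have $|\hat Q|\le(2+2\eta)e^{-c\theta^2}$. Elsewhere, $|\hat Q|\le(2-2\eta)e^{-c(\pi-|\theta|)^2}$. Since $|\hat g(\theta)|\le(\theta^2+1/M)^{s/2}$, each region contributes $O(I)$ to $\|P\|_{L^1}$. Thus $\|P\|_{L^1}\lesssim I$.

Consider a balanced factorization, real in case (b), and normalize the factors to be monic. One factor, say $u$, is divisible by $g$. Let $a=\deg(u/g)$. The degree bounds force $a\in\{M-1,M\}$. The two zeros of $Q$ are conjugate, so however their copies are shared between $u$ and $v$,
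$$|u(z)u(\bar z)|=|g(z)|^2|Q(z)|^a,\qquad|v(z)v(\bar z)|=|Q(z)|^{2M-a}.$$
By Cauchy–Schwarz, the integrals of these two functions over the circle are at most $\|u\|^2$ and $\|v\|^2$. Restrict the first to $|\theta-\pi|\le M^{-1/2}$ and the second to $|\theta|\le M^{-1/2}$. This gives
$$\|u\|^2\gtrsim I,\qquad\|v\|^2\gtrsim M^{s/2}I.$$
Hence $\|u\|\|v\|\gtrsim M^{s/4}\|P\|_{L^1}$, which proves (a) and (b).

**Upper bound.** As in Appendix D.2, assume that $P$ is monic with $2n$ distinct zeros in the closed unit disc. Choose the $n$ zeros of a monic $u$ by Lemma 8, and put $v=P/u$. For $|\xi|=\rho=1+1/n$, the two signs in that lemma, with $h(\alpha)=\xi-\alpha$, give
$$\mathbb E|u(\xi)|^2\le(2n+1)^2|P(\xi)|,\qquad\mathbb E|v(\xi)|^2\le(2n+1)^2|P(\xi)|.$$
Subharmonicity of the modulus of the reversed polynomial gives $\|P(\rho\,\cdot)\|_{L^1}\le\rho^{2n}\|P\|_{L^1}$. Integrating over $\xi$, we obtain
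$$\mathbb E\big(\|u\|^2+\|v\|^2\big)\le2e^2(2n+1)^2\|P\|_{L^1}.$$
Some outcome therefore satisfies (c). ∎
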